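\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newcommand{\levy}{L\'{e}vy }
\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\D}{\mathrm d}
\newcommand{\ii}{{\rm i}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\ok}{{\overline \kappa}}
\newcommand{\uk}{{\underline \kappa}}
\newcommand{\uQ}{{\underline Q}}
\newcommand{\uX}{{\underline X}}
\newcommand{\uG}{{\underline G}}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Initial and minimum workload of a stationary L\'evy-driven queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We consider a stationary queue fed by an arbitrary \levy process drifting to $-\infty$. Ivanovs and Mandjes expressed the transform of the minimum workload over an exponential interval through a ladder exponent, and asked for the joint transform with the initial workload. We show that it is given by their formula, with one argument shifted, plus one Cauchy integral of the ladder exponents. We then prove that a result as simple as theirs is impossible: no formula valid for all inputs uses only finitely many values of the ladder exponents and their derivatives. We also answer their other question. For non-monotone input with a finite mean residual busy period, the minimum conditioned to be positive converges, as the rate of the interval tends to zero, to the residual life distribution of the workload if and only if the jumps are one-sided or the input is a compound Poisson process with exponential jumps minus an independent subordinator.
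\end{abstract}

\section{Introduction}
This note concerns the dependence between the workload of a L\'evy-driven queue at the start of an interval and the lowest level it reaches in that interval. The input is a \levy process $X_t$, $t\ge0$, with exponent $\Psi$ given by
\[\e e^{zX_t}=e^{t\Psi(z)},\qquad z\in\ii\R.\]
With $\uX_t:=\inf_{s\le t}X_s$, the workload is $Q_t=X_t+Q_0\vee(-\uX_t)$. Two assumptions are in force everywhere: {\it $X_t\to-\infty$ a.s.}, and {\it $Q_0$ is independent of $X$ and has the stationary law}, which is the law of $\overline X:=\sup_{t\ge0}X_t$. The {\it minimum workload} and the {\it unused capacity} over $[0,t]$ are
\begin{equation}\label{eq:def}
\uQ_t:=\inf_{s\le t}Q_s=(Q_0+\uX_t)^+,\qquad U_t:=(Q_0+\uX_t)^-,
\end{equation}
where $y^\pm=(\pm y)\vee0$. We evaluate them at an independent exponential time $e_q$ of rate $q>0$.

The main result of Ivanovs and Mandjes \cite[Prop.~1]{IM} is the identity
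\begin{equation}\label{eq:IM}
\e e^{-\theta\uQ_{e_q}}=\frac{\ok(0,0)}{\ok(q,0)}\,\frac{\ok(q,\theta)}{\ok(0,\theta)}.
\end{equation}
Here and below $\ok$ and $\uk$ are the ascending and descending ladder exponents. Their paper ends with two open problems. One is to include the initial workload, that is, to express $\e e^{-\alpha Q_0-\theta\uQ_{e_q}}$ and $\e e^{-\alpha Q_0-\theta Q_{e_q}}$ through $\ok$ and $\uk$. The other is to find all $X$ for which $\uQ_{e_q}$, conditioned to be positive, converges as $q\downarrow0$ to the residual life distribution of $Q_0$. We settle both.

The plan is as follows. Section~\ref{sec:prelim} collects the fluctuation theory we need. Section~\ref{sec:joint} extends \eqref{eq:IM} to the joint transform with $Q_0$, without further assumptions on $X$; the price is one integral. Section~\ref{sec:no}, where most of the work lies, shows that this price cannot be avoided: at every member of a dense class of inputs, the joint transform can be changed while any prescribed finite set of values and derivatives of $\ok$ and $\uk$ is kept fixed. Section~\ref{sec:res} solves the second problem and closes with a remaining question.

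\section{Preliminaries}\label{sec:prelim}
The following facts are standard; see \cite[Ch.~VI]{B}, \cite[Ch.~6]{K} and the summary in \cite[Sec.~2]{IM}. For $\Re p>0$ and $\Re z\ge0$ put
\begin{equation}\label{eq:k}
\begin{split}
\log\ok(p,z)&=\int_0^\infty\e\big(e^{-t}-e^{-pt-zX_t};X_t>0\big)\frac{\D t}t,\\
\log\uk(p,z)&=\int_0^\infty\e\big(e^{-t}-e^{-pt+zX_t};X_t\le0\big)\frac{\D t}t,
\end{split}
\end{equation}
and extend $\ok,\uk$ to $\Re p=0$ by continuity. These are the Laplace exponents of the bivariate ladder processes, and they satisfy
\begin{equation}\label{eq:WH}
p-\Psi(z)=\uk(p,z)\,\ok(p,-z),\qquad z\in\ii\R.
\end{equation}
In particular $\uk(q,0)\ok(q,0)=q$. Since $X$ drifts to $-\infty$, we have $\ok(0,0)>0=\uk(0,0)$.

Let $\uG_{e_q}$ be the last time of the infimum of $X$ on $[0,e_q]$. By {\it splitting}, the pairs $(\uG_{e_q},\uX_{e_q})$ and $(e_q-\uG_{e_q},X_{e_q}-\uX_{e_q})$ are independent, and
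\begin{equation}\label{eq:factors}
\e e^{-u\uG_{e_q}+z\uX_{e_q}}=\frac{\uk(q,0)}{\uk(q+u,z)},\qquad
\e e^{-v(e_q-\uG_{e_q})-z(X_{e_q}-\uX_{e_q})}=\frac{\ok(q,0)}{\ok(q+v,z)}.
\end{equation}
Moreover, $\e e^{-zQ_0}=\ok(0,0)/\ok(0,z)$.

Finally, let $\kappa$ be either exponent. The L\'evy--Khintchine formula for a bivariate subordinator gives, for $p,\alpha\ge0$ and $\Re z\ge0$,
\begin{equation}\label{eq:bounds}
\kappa(p,0)\le|\kappa(p,z)|\le C_p(1+|z|),\qquad |\kappa(p,z+\alpha)-\kappa(0,z)|\le\kappa(p,\alpha).
\end{equation}
Vertical lines of integration are always oriented upwards.

\section{Minimum workload jointly with the initial workload}\label{sec:joint}
For one-sided jumps the law of $\uQ_{e_q}$ was found in \cite{DKM}, and the transform of the workload correlation function in \cite{EM,GM}. In those cases one of $Q_0$ and $-\uX_{e_q}$ is exponential. For two-sided jumps, the transform of $Q_{e_q}$ given $Q_0$ is reduced to that of $\uQ_{e_q}$ in \cite[Thm.~3.4]{FLB}, and the shape of the correlation function is determined in \cite{BCM} without transforms. The proof of \eqref{eq:IM} in \cite{IM} rests on the equality in law of $Q_0$ and $Q_{e_q}$, which the weight $e^{-\alpha Q_0}$ destroys. We use instead a contour integral for the positive part, a device that goes back to Pollaczek \cite{P}.

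\subsection{The joint transform}
Fix $q,\theta>0$ and $\alpha,\eta\ge0$, and write
\[J_q(\alpha,\theta,\eta):=\e e^{-\alpha Q_0-\theta\uQ_{e_q}-\eta U_{e_q}}.\]
With $Y:=Q_0+\uX_{e_q}$, independence and \eqref{eq:factors} give
\begin{equation}\label{eq:M}
M(z):=\e e^{-\alpha Q_0+zY}=\frac{\ok(0,0)\,\uk(q,0)}{\ok(0,\alpha-z)\,\uk(q,z)},\qquad 0\le\Re z\le\alpha.
\end{equation}
Consider the functional
\[\mathcal Cf:=\frac1{2\pi\ii}\int_{\ii\R}f(z)\Big(\frac1{\theta+z}+\frac1{\eta-z}\Big)\D z,\]
taken as a principal value at the origin if $\eta=0$. Let $\chi=1/2$ if $\eta=0$, and $\chi=0$ otherwise. The kernel is $O(|z|^{-2})$ at infinity. Hence, if $f$ is bounded and continuous on the closed left half-plane and analytic inside, the residue theorem gives $\mathcal Cf=f(-\theta)-\chi f(0)$. For the right half-plane it gives $\mathcal Cf=f(\eta)-\chi f(0)$.

For $f(z)=e^{zy}$ with $y\in\R$ we therefore get $\mathcal Cf=e^{-\theta y^+-\eta y^-}-\chi$. Put $y=Y$, multiply by $e^{-\alpha Q_0}$ and take expectations. By \eqref{eq:def},
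\begin{equation}\label{eq:JM}
J_q(\alpha,\theta,\eta)=\mathcal CM+\chi M(0).
\end{equation}
For $\eta>0$ the interchange is Fubini's theorem. For $\eta=0$ we also use dominated convergence, which applies because $\int_\varepsilon^1\sin(uy)\,\D u/u$ is bounded uniformly in $\varepsilon\in(0,1)$ and $y$.

Next, \eqref{eq:WH} implies $q=\uk(q,z)\ok(q,-z)-\uk(0,z)\ok(0,-z)$ on $\ii\R$. Inserting this in $\uk(q,0)=q/\ok(q,0)$ turns \eqref{eq:M} into
\[M(z)=\frac{\ok(0,0)}{\ok(q,0)}\left(\frac{\ok(q,-z)}{\ok(0,\alpha-z)}-\frac{\uk(0,z)}{\uk(q,z)}+R(z)\right),\qquad z\in\ii\R,\]
where
\begin{equation}\label{eq:R}
R(z):=\frac{\uk(0,z)}{\uk(q,z)}\left(1-\frac{\ok(0,-z)}{\ok(0,\alpha-z)}\right).
\end{equation}
By \eqref{eq:bounds}, the first fraction in the bracket is bounded on the left half-plane, the second is bounded on the right half-plane, and $R$ is bounded on $\ii\R$. So $\mathcal C$ can be evaluated on the two fractions. Since $R(0)=0$, the terms with $\chi$ cancel in \eqref{eq:JM}, and we have proved the following.

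\begin{prop}\label{prop:main}
For any $q,\theta>0$ and $\alpha,\eta\ge0$, with $R$ as in \eqref{eq:R},
\begin{equation}\label{eq:main}
J_q(\alpha,\theta,\eta)=\frac{\ok(0,0)}{\ok(q,0)}\left(\frac{\ok(q,\theta)}{\ok(0,\alpha+\theta)}-\frac{\uk(0,\eta)}{\uk(q,\eta)}
+\frac{\theta+\eta}{2\pi\ii}\int_{\ii\R}\frac{R(z)\,\D z}{(\theta+z)(\eta-z)}\right).
\end{equation}
The integral converges absolutely if $\eta>0$, and as a principal value at the origin if $\eta=0$.
\end{prop}

For $\eta=0$ the middle term vanishes and \eqref{eq:main} is the joint transform of $Q_0$ and $\uQ_{e_q}$. For $\alpha=0$ we have $R\equiv0$, and we recover \eqref{eq:IM} together with the transform of the unused capacity in \cite[Prop.~3]{IM}.

For $\alpha>0$ there is a second form, which needs no principal value. We have
\[1-e^{-\theta y^+}=\frac1{2\pi\ii}\int_{\Re z=\alpha}\frac{\theta e^{zy}}{z(z+\theta)}\D z,\]
and $|e^{-\alpha Q_0+zY}|\le1$ on this line. Fubini's theorem and \eqref{eq:M} yield
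\begin{equation}\label{eq:second}
\e e^{-\alpha Q_0-\theta\uQ_{e_q}}=\frac{\ok(0,0)}{\ok(0,\alpha)}-\frac{\ok(0,0)\uk(q,0)}{2\pi\ii}\int_{\Re z=\alpha}w(z)\,\D z,
\end{equation}
where
\[w(z):=\frac{\theta}{z(z+\theta)\,\ok(0,\alpha-z)\,\uk(q,z)}.\]

\begin{remark}\label{rem:rational}
If $\uk(q,\cdot)$ is rational, then \eqref{eq:bounds} allows us to close the contour in \eqref{eq:second} on the left. If $\ok(0,\cdot)$ is rational, we can close it on the right. In both cases the integral is a finite sum of residues, whatever the other factor is. This covers one-sided input; see \cite{LM} for two-sided processes with a rational factor.
\end{remark}

\subsection{Further quantities}
The final workload and the time of the minimum can be added by splitting, as is done in \cite[Sec.~4]{IM} for $\alpha=0$.

\begin{prop}\label{prop:refined}
For any $q>0$ and $\alpha,\beta,\theta,\eta,u,v\ge0$ with $\theta+\beta>0$,
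\[\e e^{-\alpha Q_0-\theta\uQ_{e_q}-\beta Q_{e_q}-\eta U_{e_q}-u\uG_{e_q}-v(e_q-\uG_{e_q})}
=\frac{q\,J_{q+u}(\alpha,\theta+\beta,\eta)}{\uk(q+u,0)\,\ok(q+v,\beta)}.\]
In particular, for $\theta>0$,
\begin{equation}\label{eq:QQ}
\e e^{-\alpha Q_0-\theta Q_{e_q}}=\frac{\ok(q,0)}{\ok(q,\theta)}\,J_q(\alpha,\theta,0).
\end{equation}
\end{prop}
\begin{proof}
We have $Q_{e_q}=\uQ_{e_q}+(X_{e_q}-\uX_{e_q})$. By \eqref{eq:def} and splitting, the left-hand side equals
\[\frac{\ok(q,0)}{\ok(q+v,\beta)}\,\e e^{-\alpha Q_0-(\theta+\beta)Y^+-\eta Y^--u\uG_{e_q}}.\]
The first identity in \eqref{eq:factors} shows that
\[\e\big(e^{-u\uG_{e_q}};\uX_{e_q}\in\D x\big)=\frac{\uk(q,0)}{\uk(q+u,0)}\,\p\big(\uX_{e_{q+u}}\in\D x\big).\]
The claim follows because $Q_0$ is independent of $X$ and $\uk(q,0)\ok(q,0)=q$.
\end{proof}

\section{Finitely many values do not suffice}\label{sec:no}
The transforms in \cite[Secs.~3--4]{IM} each involve only a few values of $\ok$ and $\uk$. In view of Remark~\ref{rem:rational} one might hope that \eqref{eq:main} can always be reduced to such a form. We show that it cannot, even if derivatives and complex arguments are allowed.

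Suppose that $X_1$ has all exponential moments and a negative mean, and let $\HH:=\{p\in\C:\Re p\ge0\}$. Then $\Psi$ is entire and $\Psi(c)<0$ for all small $c>0$. Comparison with $\e e^{cX_t}=e^{t\Psi(c)}$ shows that, for $\Re p>\Psi(c)$, the first integral in \eqref{eq:k} converges locally uniformly when $\Re z>-c$, and the second when $\Re z>c$. (Near $t=0$ both integrands are $O(t^{-1/2})$.) Thus $\ok$ is analytic and zero-free near each point of $\HH\times\{\Re z\ge0\}$, and $\uk$ near each point of $\HH\times\{\Re z>0\}$. By \eqref{eq:WH} both functions continue analytically to a neighbourhood of $\HH\times\C$, and \eqref{eq:WH} holds there.

Let $\mathcal M$ be the class of \levy processes with negative mean that are the independent sum of a \levy process with bounded jumps and a compound Poisson process with non-degenerate normal jumps. For $X\in\mathcal M$,
\begin{equation}\label{eq:class}
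\Psi(z)=\Psi_0(z)+\lambda(e^{\varphi(z)}-1),\qquad\varphi(z)=mz+\sigma^2z^2/2,\qquad\lambda,\sigma>0,
\end{equation}
where $\Psi_0$ is entire of exponential type and convex on $\R$. The class contains the Merton jump-diffusions with negative mean. It is also dense, for convergence in law, among all inputs drifting to $-\infty$: remove the jumps outside a large interval, chosen so that the mean is negative, and add normal jumps at a small rate.

\begin{prop}\label{prop:no}
Let $X\in\mathcal M$ and $q,\alpha,\theta>0$. Let $\Sigma\subset\HH\times\C$ be finite and let $n\ge0$ be an integer. For every real $\varepsilon$ close enough to $0$ there is a \levy process $X^\varepsilon$, with all exponential moments and a negative mean, such that
\begin{itemize}
\item[(a)] the functions $\ok,\uk$ of $X^\varepsilon$, and their partial derivatives up to order $n$, agree on $\Sigma$ with those of $X$;
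\item[(b)] the value of $\e e^{-\alpha Q_0-\theta\uQ_{e_q}}$ for $X^\varepsilon$ equals that for $X$ plus $\varepsilon$.
\end{itemize}
The \levy measures of $X^\varepsilon$ and $X$ differ by a continuous density, which is supported in a fixed compact set and tends to $0$ uniformly as $\varepsilon\to0$. The same statement holds with $Q_{e_q}$ in place of $\uQ_{e_q}$.
\end{prop}

To see what this excludes, consider a rule that reads finitely many values and derivatives of $\ok,\uk$ and returns an arbitrary function of them. Each point may be chosen using $q,\alpha,\theta$ and the values already read. Apply the rule to some $X\in\mathcal M$, and let $\Sigma$ and $n$ record what it reads. It then returns the same number for every $X^\varepsilon$. So no such rule gives the joint transform for all inputs, or even for all small perturbations of $X$. By \eqref{eq:IM}, the condition $\alpha>0$ cannot be dropped.

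The proof compares derivatives with respect to the \levy measure. After a Laplace transform, the derivatives of the quantities in (a) have poles only at finitely many points and on finitely many level sets of $\Psi$. The derivative of the integral in \eqref{eq:second} has poles at the zeros of $\uk(q,\cdot)$ shifted by $-\alpha$. We first show that these sets of poles are different.

\subsection{Zeros of the descending exponent}
We use the theorems of Jensen and Hadamard \cite[Ch.~2]{Boas} in the following form. A non-zero entire function of exponential type has $O(r)$ zeros in $|z|\le r$. A non-zero entire function of order at most $2$ with $O(r)$ such zeros, counted with multiplicity, equals $e^{az^2}$ times an entire function of order at most $1$, for some $a\in\C$.

\begin{lemma}\label{lem:zeros}
Let $X\in\mathcal M$, $q,\alpha>0$, and let $T\subset\C$ be finite. Then $\uk(q,\cdot)$ has infinitely many zeros $\rho$ with $\Psi(\rho-\alpha)\notin T$.
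\end{lemma}
\begin{proof}
Suppose not. Write $\Psi-q=\lambda e^\varphi-D$, where $D:=q+\lambda-\Psi_0$, and put $\ell(z):=\varphi(z-\alpha)-\varphi(z)$. This is an affine function with slope $-\sigma^2\alpha$. Every zero $\rho$ of $\uk(q,\cdot)$ satisfies $\Psi(\rho)=q$. If also $\Psi(\rho-\alpha)=p$, then eliminating $e^{\varphi(\rho)}$ shows that $\rho$ is a zero of
\[D_p(z):=e^{\ell(z)}D(z)-D(z-\alpha)+q-p,\]
which is of exponential type.

We claim that $D_p\not\equiv0$. On $\R$ the function $D$ is concave, with $D(0)>0$. Hence either $D\ge D(0)$ on $(-\infty,0]$, or $D(x)\to-\infty$ as $x\to-\infty$. In both cases $D_p\equiv0$ would give $|D(x-\alpha)/D(x)|\to\infty$ as $x\to-\infty$, which is impossible for a function of exponential type. It follows that $\uk(q,\cdot)$ has $O(r)$ distinct zeros in $|z|\le r$.

A zero of $\uk(q,\cdot)$ of multiplicity $k$ is a zero of multiplicity at least $k-1$ of
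\[\Psi'-\varphi'\,(\Psi-q)=\varphi'D-D'.\]
This function is of exponential type too. It is not identically zero, since otherwise $D=D(0)e^\varphi$. So the count is $O(r)$ with multiplicities as well.

By \eqref{eq:bounds} on the right half-plane, and by \eqref{eq:WH} and \eqref{eq:bounds} on the left, $\uk(q,\cdot)$ has order at most $2$. It is therefore $e^{az^2}$ times a function of order at most $1$. If $a\ne0$, then $az^2=-|a||z|^2$ on some ray in the closed right half-plane. Along this ray $\uk(q,z)\to0$, contradicting \eqref{eq:bounds}. So $\uk(q,\cdot)$ has order at most $1$. But for large $x>0$,
\[|\uk(q,-x)|=\frac{|\Psi(-x)-q|}{\ok(q,x)}\ge e^{\sigma^2x^2/3},\]
a contradiction.
\end{proof}

\subsection{Perturbing the \levy measure}
\begin{proof}[Proof of Proposition~\ref{prop:no}]
Enlarging $\Sigma$, we assume that $\Sigma=T\times S$, where $T$ and $S$ are closed under conjugation, $S=-S$, $\{0,1,q\}\subset T$ and $\{0,\alpha,\theta\}\subset S$. Fix $c>0$ such that $\delta:=-\Psi(c)>0$ and $c<\Re s$ for all $s\in S$ with $\Re s>0$. In particular $c<\alpha$. We write $\hat f(z):=\int e^{-zx}f(x)\D x$.

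\smallskip\noindent{\it Step 1: the perturbations.}
Let $\mathcal H$ be the space of real, continuous, compactly supported functions $h$ with
\begin{equation}\label{eq:H}
\int x^le^{sx}h(x)\,\D x=0,\qquad s\in S,\quad0\le l\le n,
\end{equation}
normed by $\|h\|:=\int e^{cx}|h(x)|\D x$. This norm is submultiplicative under convolution. Let $P_t$ be the law of $X_t$, and put
\[\Psi^h(z):=\Psi(z)+\int e^{zx}h(x)\D x,\qquad N^h_t:=\sum_{r\ge1}\frac{t^r}{r!}\,P_t*h^{*r}.\]
Since $\int h=0$, the signed measure $N_t^h$ has total mass $0$.

Let $\Pi$ be the \levy measure of $X$. Call $h$ {\it admissible} if $\|h\|<\delta$ and $\Pi(\D x)+h(x)\D x\ge0$. In that case $\Psi^h$ is the exponent of a \levy process with this \levy measure and with marginals $P_t+N^h_t$. The process has all exponential moments, and its mean is negative because $\Psi^h(c)<0$. Denote its ladder exponents by $\ok^h,\uk^h$. As $\Pi$ dominates a positive continuous density, all small elements of any finite-dimensional subspace of $\mathcal H$ are admissible.

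\smallskip\noindent{\it Step 2: the constraints.}
For $j=(p,s,k,l)\in T\times S\times\{0,\dots,n\}^2$ define
\[f_{s,l}(x):=\begin{cases}x^le^{sx}1_{\{x>0\}},&\Re s\le0,\\-x^le^{sx}1_{\{x\le0\}},&\Re s>0,\end{cases}
\qquad F_j(h):=\int_0^\infty t^{k-1}e^{-pt}\int f_{s,l}\,\D N_t^h\,\D t.\]
The function $e^{-cx}f_{s,l}(x)$ is bounded and integrable, and $\hat f_{s,l}(z)=l!/(z-s)^{l+1}$ on $\Re z=c$. The term of degree $r$ in $F_j(h)$ is bounded by a constant times $(k+r-1)!\,\|h\|^r/(r!\,\delta^{k+r})$. So $F_j$ is analytic for $\|h\|<\delta$, and $F_j(0)=0$. Its differential at $0$ is $h\mapsto\int g_jh$, where
\[g_j(x):=\int_0^\infty t^ke^{-pt}\,\e f_{s,l}(x+X_t)\,\D t.\]
By Fubini's theorem $e^{-cx}g_j(x)$ is integrable, and
\begin{equation}\label{eq:gj}
\hat g_j(z)=\frac{k!\,l!}{(p-\Psi(z))^{k+1}(z-s)^{l+1}},\qquad\Re z=c.
\end{equation}

For admissible $h$, \eqref{eq:k} and $N_t^h(\R)=0$ give
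\[F_{(1,0,0,0)}(h)-F_{(p,s,0,0)}(h)=\begin{cases}\log\ok^h(p,-s)-\log\ok(p,-s),&\Re s\le0,\\ \log\uk(p,s)-\log\uk^h(p,s),&\Re s>0.\end{cases}\]
Differentiating the right-hand side $k$ times in $p$ and $l$ times in $s$, with $k+l\ge1$, gives $\pm F_{(p,s,k,l)}(h)$. The remaining values, namely $\uk(p,s)$ for $\Re s\le0$ and $\ok(p,-s)$ for $\Re s>0$, are obtained by dividing $p-\Psi(s)$ by the non-zero values just treated. By \eqref{eq:H}, $\Psi^h$ and $\Psi$ have the same derivatives on $S$ of orders $0,\dots,n$. We conclude that {\it (a) holds for every admissible $h$ with $F_j(h)=0$ for all $j$}.

\smallskip\noindent{\it Step 3: the integral.}
With $w$ as in \eqref{eq:second}, define
\[I(h):=\frac1{2\pi\ii}\int_{\Re z=\alpha}w(z)\exp\left(\int_0^\infty\!\!\int\Big(e^{(z-\alpha)x}1_{\{x>0\}}+e^{-qt+zx}1_{\{x\le0\}}\Big)N_t^h(\D x)\frac{\D t}t\right)\D z.\]
For admissible $h$, \eqref{eq:k} shows that the integrand is the function $w$ of the perturbed process; the terms with $e^{-t}$ cancel. On $\Re z=\alpha$ the innermost integrand is at most $e^{cx}$ in modulus, and $w$ is integrable. The estimate of Step~2 therefore shows that $I$ is analytic for $\|h\|<\delta$. It is real by conjugate symmetry. Its differential at $0$ is $h\mapsto\int gh$, where
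\[g(x):=\int_0^\infty\e\big(A(x+X_t)+e^{-qt}B(x+X_t)\big)\D t,\]
with
\[W(x):=\frac1{2\pi\ii}\int_{\Re z=\alpha}e^{zx}w(z)\D z,\qquad A(x):=e^{-\alpha x}W(x)1_{\{x>0\}},\qquad B(x):=W(x)1_{\{x\le0\}}.\]

By \eqref{eq:bounds}, $w$ is analytic and $O(|z|^{-2})$ in $0<\Re z\le\alpha$. Shifting the line gives $|W(x)|\le C_be^{bx}$ for every $b\in(0,\alpha]$, and Fourier inversion gives $\hat W=w$ in $0<\Re z<\alpha$. Thus $\hat A$ is analytic for $\Re z>-\alpha$, $\hat B$ is analytic for $\Re z<\alpha$, and
\[\hat A(z)=w(z+\alpha)-\hat B(z+\alpha),\qquad-\alpha<\Re z<0.\]
Since $1/w$ is entire, this identity continues $\hat A$ meromorphically to $\C$. Every zero $\rho$ of $\uk(q,\cdot)$ is a pole of $w$, and $\Re\rho<0$ by \eqref{eq:bounds}. Hence {\it $\hat A$ has a pole at $\rho-\alpha$}. Finally, $e^{-cx}g(x)$ is integrable and
\begin{equation}\label{eq:g}
\hat g(z)=-\frac{\hat A(z)}{\Psi(z)}+\frac{\hat B(z)}{q-\Psi(z)},\qquad\Re z=c.
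\end{equation}

\smallskip\noindent{\it Step 4: the differentials are linearly independent.}
Let $a,a_j\in\C$, and suppose that $g^*:=ag+\sum_ja_jg_j$ satisfies $\int g^*h=0$ for all $h\in\mathcal H$. As $S$ is closed under conjugation, the same holds for complex $h$ satisfying \eqref{eq:H}. A linear functional that vanishes on the common kernel of finitely many others lies in their span. So $g^*$ is a.e.\ a linear combination of the functions $x^le^{sx}$.

Then $e^{-cx}g^*(x)$ is an exponential polynomial that is integrable on $\R$. Such a function is zero, because it solves a differential equation with constant coefficients and its continuous Fourier transform therefore vanishes off a finite set. Hence
\[a\hat g+\sum_ja_j\hat g_j=0\]
on $\Re z=c$. Through \eqref{eq:gj} and \eqref{eq:g} this extends to an identity of meromorphic functions on $\Re z<\alpha$.

By Lemma~\ref{lem:zeros} there is a zero $\rho$ of $\uk(q,\cdot)$ such that $z_0:=\rho-\alpha\notin S$ and $\Psi(z_0)\notin T$. Recall that $0,q\in T$. At $z_0$ the functions $\hat g_j$ and $\hat B/(q-\Psi)$ are analytic, whereas $\hat A/\Psi$ has a pole. So $a=0$.

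Now the rational function $\sum_ja_j\,k!\,l!\,(p-y)^{-k-1}(z-s)^{-l-1}$ of $(z,y)$ vanishes for $y=\Psi(z)$. By \eqref{eq:class}, $\Psi$ grows faster than any polynomial on $\R$, so it is not algebraic. The rational function is thus identically zero, and uniqueness of partial fractions gives $a_j=0$ for all $j$.

\smallskip\noindent{\it Step 5: conclusion.}
Write $\bar j:=(\bar p,\bar s,k,l)$. The map $\Phi:=(I,(F_j)_j)$ takes values in the real vector space
\[\mathcal V:=\{(y,(y_j)_j):y\in\R,\ y_{\bar j}=\overline{y_j}\text{ for all }j\}.\]
Every real linear functional on $\mathcal V$ is a complex linear combination of the coordinates. By Step~4, the differential of $\Phi$ at $0$ therefore maps $\mathcal H$ onto $\mathcal V$. Choose a finite-dimensional subspace $\mathcal H_0\subset\mathcal H$ on which it is bijective. For small $\varepsilon$ the inverse function theorem gives $h_\varepsilon\in\mathcal H_0$, with $h_\varepsilon\to0$ as $\varepsilon\to0$, such that
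\[F_j(h_\varepsilon)=0\ \text{ for all }j,\qquad I(h_\varepsilon)=I(0)-\frac{\varepsilon}{\ok(0,0)\uk(q,0)}.\]
For small $\varepsilon$ the function $h_\varepsilon$ is admissible; let $X^\varepsilon$ be the corresponding process. Step~2 gives (a). In particular $\ok(0,0)$, $\ok(0,\alpha)$ and $\uk(q,0)$ are unchanged, so (b) follows from \eqref{eq:second}. The ratio $\ok(q,0)/\ok(q,\theta)$ is unchanged as well, so \eqref{eq:QQ} gives the statement for $Q_{e_q}$ after rescaling $\varepsilon$.
\end{proof}

\section{Minimum workload given an ongoing busy period}\label{sec:res}
We return to general input, excluding only non-increasing $X$, for which $Q\equiv0$. Then $Q_0$ has unbounded support. Let $\tau:=\inf\{t:\uQ_t=0\}$ be the residual busy period, so that $\{\tau>e_q\}=\{\uQ_{e_q}>0\}$ a.s. For one-sided jumps it is shown in \cite[Prop.~6]{IM} that
\begin{equation}\label{eq:sp}
\lim_{q\downarrow0}\e\big(e^{-\theta\uQ_{e_q}}\,\big|\,\tau>e_q\big)=\frac{1-\e e^{-\theta Q_0}}{\theta\,\e Q_0}\qquad\text{for all }\theta>0,
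\end{equation}
where the right-hand side is read as $0$ if $\e Q_0=\infty$. We determine all inputs with this property. Apart from the degenerate case in which both sides vanish, there is exactly one further family.

\begin{prop}\label{prop:res}
Assume that $X$ is not monotone. If $\e\tau=\infty$, then both sides of \eqref{eq:sp} are $0$. If $\e\tau<\infty$, then \eqref{eq:sp} holds if and only if at least one of the following is true:
\begin{itemize}
\item[(i)] $X$ has no negative jumps;
\item[(ii)] $X$ has no positive jumps;
\item[(iii)] $X$ is a compound Poisson process with exponential jumps minus an independent subordinator.
\end{itemize}
Moreover, for any fixed $q>0$ and whatever the value of $\e\tau$, \eqref{eq:sp} holds without the limit if and only if (ii) or (iii) is true.
\end{prop}

The proof reduces \eqref{eq:sp} to an integrated Cauchy equation and then applies the {\it Lau--Rao theorem} \cite{LR}, which reads as follows. Let $\mu$ be a $\sigma$-finite measure on $[0,\infty)$ with $\mu(\{0\})<1$ that is not concentrated on a lattice $\{0,d,2d,\dots\}$. If $f\ge0$ is locally integrable and $f(x)=\int f(x+y)\mu(\D y)$ for a.e.\ $x\ge0$, then $f$ is a.e.\ a multiple of $e^{-\gamma x}$ for some $\gamma\in\R$.

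We also need to know when the workload has an exponential tail. The computation below is an instance of Vigon's method of recovering the \levy measure from the ladder exponents \cite{V}.

\begin{lemma}\label{lem:exp}
Let $X$ be non-monotone. Then $\p(Q_0>x)=re^{-\gamma x}$, $x\ge0$, for some $r\in(0,1]$ and $\gamma>0$ if and only if (ii) or (iii) holds.
\end{lemma}
\begin{proof}
Under (ii) or (iii), the law of the overshoot over a level $x\ge0$, given that the level is exceeded, does not depend on $x$. By the strong Markov property neither does $\p(\overline X>x+y\,|\,\overline X>x)$, so the tail is exponential.

Conversely, the stated tail means that $\ok(0,z)$ is proportional to $(\gamma+z)/(\gamma+(1-r)z)$. If $r=1$, the ascending ladder height has no jumps, and (ii) holds. If $r<1$, put $\nu:=\gamma/(1-r)$. By \eqref{eq:WH} there is $K>0$ such that
\[\Psi(z)=-K\uk(0,z)+K(\nu-\gamma)\frac{\uk(0,z)}{\nu-z},\qquad z\in\ii\R.\]
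Write $\uk(0,z)=dz+\int(1-e^{-zy})\Lambda(\D y)$ and $f(x):=e^{-\nu x}1_{\{x>0\}}$. Since $\int|f(x)-f(x+y)|\D x=2(1-e^{-\nu y})/\nu$, the function
\[u(x):=d\nu f(x)+\int\big(f(x)-f(x+y)\big)\Lambda(\D y)\]
is integrable. Direct integration gives $\int(e^{zx}-1)u(x)\D x=\uk(0,z)/(\nu-z)$, and $u(x)=\uk(0,\nu)e^{-\nu x}$ for $x>0$. Hence
\[\Psi(z)=-Kdz+K\int(e^{-zy}-1)\Lambda(\D y)+K(\nu-\gamma)\int(e^{zx}-1)u(x)\D x.\]
Move the term containing the negative part of $u$ to the left and apply uniqueness in the L\'evy--Khintchine formula. It follows that $X$ has bounded variation and drift $-Kd\le0$, and that its \levy measure on $(0,\infty)$ is a multiple of $e^{-\nu x}\D x$. This is (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
Let $V(\D t,\D y)$ be the potential measure of the descending ladder process. For $q\ge0$ put $V_q(\D y):=\int e^{-qt}V(\D t,\D y)$, which has Laplace transform $1/\uk(q,\cdot)$. As $V_0$ is the potential measure of a non-zero subordinator, $V_0([y,y+x])\le V_0([0,x])<\infty$. Define
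\[H_q(x):=\int_{[0,\infty)}\p(Q_0>x+y)\,V_q(\D y)>0,\qquad x\ge0.\]
For $q>0$, \eqref{eq:def} and \eqref{eq:factors} give $\p(\uQ_{e_q}>x)=\uk(q,0)H_q(x)$. The conditional law in \eqref{eq:sp} thus has tail $H_q(x)/H_q(0)$. Also $H_q\uparrow H_0$ as $q\downarrow0$, and
\[H_0(0)=\lim_{q\downarrow0}\ok(q,0)\,\frac{\p(\tau>e_q)}q=\ok(0,0)\,\e\tau.\]

Suppose that $\e\tau=\infty$. Then $H_q(0)\to\infty$, while $H_q(0)-H_q(x)\le V_0([0,x])$. So the conditional law escapes to infinity, and the left-hand side of \eqref{eq:sp} is $0$. The right-hand side is $0$ too, because $H_0(0)\le V_0([0,1])(1+\e Q_0)$ forces $\e Q_0=\infty$.

If $\e\tau<\infty$, the conditional laws converge to the proper law with tail $H_0(x)/H_0(0)$. We treat this case, labelled $q=0$, together with the case of a fixed $q>0$. In both, the identity in question is equivalent to
\begin{equation}\label{eq:equiv}
H_q(x)=C\int_x^\infty\p(Q_0>y)\,\D y,\qquad x\ge0,
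\end{equation}
for some $C\in(0,\infty)$.

Under (ii) or (iii), Lemma~\ref{lem:exp} shows that both sides of \eqref{eq:equiv} are multiples of $e^{-\gamma x}$. Under (i), $\uk(0,\cdot)$ is linear, so $V_0$ is a multiple of Lebesgue measure and \eqref{eq:equiv} holds for $q=0$. This proves sufficiency.

For necessity, assume \eqref{eq:equiv}. Write $\uk(q,\theta)=\uk(q,0)+d_q\theta+\int(1-e^{-\theta y})\Lambda_q(\D y)$ and put
\[\mu_q(\D y):=d_q\delta_0(\D y)+\big(\uk(q,0)+\Lambda_q(y,\infty)\big)\D y,\qquad y\ge0.\]
This measure has Laplace transform $\uk(q,\theta)/\theta$, so $V_q*\mu_q$ is Lebesgue measure on $[0,\infty)$. Consequently $\int H_q(x+y)\mu_q(\D y)=\int_x^\infty\p(Q_0>y)\D y$, and \eqref{eq:equiv} becomes
\begin{equation}\label{eq:icfe}
H_q(x)=C\int_{[0,\infty)}H_q(x+y)\,\mu_q(\D y),\qquad x\ge0.
\end{equation}
If $\mu_q$ is concentrated at $0$, then $\uk(q,0)=0$ and $\Lambda_q=0$. Thus $q=0$ and the descending ladder height has no jumps, which gives (i).

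Otherwise $\mu_q$ has a non-zero absolutely continuous part. Since $0<H_q<\infty$, \eqref{eq:icfe} forces $C\mu_q(\{0\})<1$, and the Lau--Rao theorem applies to $C\mu_q$. By \eqref{eq:equiv}, $H_q$ is continuous and vanishes at infinity, so $H_q(x)=H_q(0)e^{-\gamma x}$ with $\gamma>0$. Taking right derivatives in \eqref{eq:equiv} shows that $\p(Q_0>x)$ is a multiple of $e^{-\gamma x}$. Lemma~\ref{lem:exp} now gives (ii) or (iii).
\end{proof}

Case (iii) includes queues with exponential jobs in which work is also removed in lumps of arbitrary law. If such removals are present, adding a Brownian component destroys \eqref{eq:sp}, although the positive jumps are still exponential.

One question remains. Remark~\ref{rem:rational} gives classes of inputs on which the integral in \eqref{eq:second} is a finite sum, while Proposition~\ref{prop:no} rules out a finite formula near every member of $\mathcal M$. We do not know the exact set of inputs at which the conclusion of Proposition~\ref{prop:no} holds.

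\begin{thebibliography}{99}
\bibitem{BCM} W.~Berkelmans, A.~Cichocka and M.~Mandjes (2020). The correlation function of a queue with L\'evy and Markov additive input. {\it Stochastic Process. Appl.} 130, pp.~1713--1734.
\bibitem{B} J.~Bertoin (1996). {\it L\'evy Processes}. Cambridge University Press.
\bibitem{Boas} R.~P.~Boas (1954). {\it Entire Functions}. Academic Press, New York.
\bibitem{DKM} K.~D\k{e}bicki, K.~Kosi\'nski and M.~Mandjes (2012). On the infimum attained by a reflected L\'evy process. {\it Queueing Syst.} 70, pp.~23--35.
\bibitem{EM} A.~Es-Saghouani and M.~Mandjes (2008). On the correlation structure of a L\'evy-driven queue. {\it J. Appl. Probab.} 45, pp.~940--952.
\bibitem{FLB} B.~Fralix, J.~van Leeuwaarden and O.~Boxma (2013). Factorization identities for reflected processes, with applications. arXiv:1302.2508.
\bibitem{GM} P.~Glynn and M.~Mandjes (2011). Simulation-based computation of the workload correlation function in a L\'evy-driven queue. {\it J. Appl. Probab.} 48, pp.~114--130.
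\bibitem{IM} J.~Ivanovs and M.~Mandjes (2015). Transient analysis of a stationary L\'evy-driven queue. arXiv:1506.05341.
\bibitem{K} A.~Kyprianou (2006). {\it Introductory Lectures on Fluctuations of L\'evy Processes with Applications}. Springer, Berlin.
\bibitem{LR} K.-S.~Lau and C.~R.~Rao (1982). Integrated Cauchy functional equation and characterizations of the exponential law. {\it Sankhy\=a Ser. A} 44, pp.~72--90.
\bibitem{LM} A.~Lewis and E.~Mordecki (2008). Wiener--Hopf factorization for L\'evy processes having positive jumps with rational transforms. {\it J. Appl. Probab.} 45, pp.~118--134.
\bibitem{P} F.~Pollaczek (1957). {\it Probl\`emes stochastiques pos\'es par le ph\'enom\`ene de formation d'une queue d'attente \`a un guichet et par des ph\'enom\`enes apparent\'es}. Gauthier-Villars, Paris.
\bibitem{V} V.~Vigon (2002). Votre L\'evy rampe-t-il? {\it J. London Math. Soc.} 65, pp.~243--256.
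\end{thebibliography}
\end{document}
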